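# Optimal second order topological expansion with arbitrarily many holes

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological expansions are usually derived for a fixed number of holes of fixed shape. We expand instead the infimum of a shape functional over all measurable perturbations of small volume $v$ in a region away from the interface. We treat two-phase problems in dimension $d\in\{2,3\}$ in which the perturbation changes the principal part of the operator. The main assumption is that the topological derivative, optimised over the shape of the hole, is smallest at finitely many nondegenerate interior points.

For conductivity problems with tracking type functionals we also assume that the state and the adjoint are sufficiently regular and have nonzero gradients at these points. The term following the topological derivative then has the exact order $v^{(d+4)/(d+2)}$, and we compute its coefficient. Perturbations that attain both terms spread into ellipsoidal clouds with a parabolic density. No bounded number of convex holes attains both terms.

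For the compliance in linear elasticity, with a softer inserted phase and strains outside an exceptional null set, we prove an expansion of the same form. For isotropic phases under an indefinite stress its second coefficient is positive, and the same conclusions about optimal perturbations hold.

## 1 Introduction

In this paper we ask what a topological perturbation of given small volume can achieve when the number, the positions and the shapes of the holes are all free. Our model is a cost functional $J(\Omega)$ depending on the solution of

$$
\left\{\begin{aligned}
-\operatorname{div}(\beta_\Omega\nabla u_\Omega)+\gamma_\Omega u_\Omega&=f_\Omega&&\text{in }\mathsf D,\\
u_\Omega&=u_D&&\text{on }\Gamma,\\
\beta_\Omega\partial_nu_\Omega&=u_N&&\text{on }\Gamma_N.
\end{aligned}\right.\tag{1.1}
$$

Here $\beta_\Omega=\beta_1$ in $\Omega$ and $\beta_\Omega=\beta_2$ outside, and $\gamma_\Omega$, $f_\Omega$ are defined likewise. For a compact region $K$ that does not meet $\partial\Omega$ we study

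$$
\mathcal V(v):=\inf\{J(\Omega\triangle\omega):\ \omega\subset K\text{ measurable},\ |\omega|=v\}\qquad\text{as }v\searrow0.\tag{1.2}
$$

The topological derivative [13, 20] describes the insertion of one hole of prescribed shape. Higher order terms were obtained for one hole in [4, 6] and for several holes in [7, 15]. Large numbers of well separated inclusions are treated in [18]. Our starting point is the work of Sturm [21], who derives a second order expansion with $n$ balls from the expansion with one ball. For perturbations of $f_\Omega$ he finds a Taylor formula in the ball volumes if $d=2$, and an intermediate term if $d=3$. He leaves open what the structure is when $\beta_\Omega$ is perturbed.

These results fix the shapes of the holes and either their number or their separation, so they do not describe (1.2). For arbitrary sets of small volume a first order formula is due to Capdeboscq and Vogelius [8]. The best first order coefficient is known from the optimality conditions of Murat and Tartar [17] and of Raitums; see Wachsmuth [22] for its relation to the topological derivative. In elasticity it follows from the bounds in [3, 16]. Second order expansions over all designs are available when the contrast is small [2]. At fixed contrast we know of no earlier result giving the second term of $\mathcal V$, or its order.

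**Main contributions**

- An expansion of $J(\Omega\triangle\omega)$ that holds uniformly over all measurable $\omega\subset K$ (Theorem 3.2).
- The second term of $\mathcal V$, with its coefficient, at nondegenerate interior minima (Theorem 4.1).
- The limit shape of all second order optimal perturbations, and a lower bound for the loss incurred with $n$ convex holes (Theorems 2.6 and 4.1).
- Corresponding results for the elastic compliance with a softer inserted phase (Theorem 5.1).

### 1.1 Overview of the results

#### 1.1.1 The optimal expansion

Let $u$ and $p$ be the state and the adjoint. Let $a$ be the conductivity at a point of $K$, let $b$ be that of the other phase, and suppose $\delta:=b-a\neq0$. Let $g$ be the shape-optimised topological derivative (3.3).

Assume the regularity stated in Section 3.1. Suppose that $g$ attains its minimum over $K$ only at an interior point $z$, where $Q:=\nabla^2g(z)$ is positive definite and $\nabla u,\nabla p\ne0$. We prove

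$$
\mathcal V(v)=J(\Omega)+g(z)\,v+\Lambda\,v^{\frac{d+4}{d+2}}+o\big(v^{\frac{d+4}{d+2}}\big),\tag{1.3}
$$

where

$$
\Lambda=\min_{M>0}\ \frac1{d+4}\left[\frac12\,Q:M+\frac{2(d+2)}{|B|\,|S|}\int_S\frac{\sigma(k)}{(Mk\cdot k)^{d/2}}\,dk\right]>0.\tag{1.4}
$$

Here $B$ and $S$ are the unit ball and the unit sphere. With $\mathbf e_\pm:=\frac12\big(\nabla u/|\nabla u|\pm\nabla p/|\nabla p|\big)$ and all quantities evaluated at $z$,

$$
\sigma(k)=\delta^2|\nabla u||\nabla p|\left[\frac a{b^2}\big(|\mathbf e_+|^2-(\mathbf e_+\cdot k)^2\big)+\frac1a(\mathbf e_-\cdot k)^2\right].\tag{1.5}
$$

The second term is of order $v^{3/2}$ for $d=2$ and $v^{7/5}$ for $d=3$, against $v^2$ and $v^{5/3}$ in [21]. The exponent comes from a balance. A volume $v$ spread over a region of diameter $L$ pays $vL^2$ for leaving the best point and $v^2L^{-d}$ for the interaction of its parts. The main work is to show that no arrangement of holes, however fine or close, avoids this interaction.

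#### 1.1.2 The optimal perturbations

Under the same assumptions, set $L=v^{1/(d+2)}$ and let $M$ be the minimiser in (1.4).

- Every family of sets attaining (1.3) has, in the weak sense and to leading order, a local volume fraction proportional to $\big(L^2-M^{-1}(x-z)\cdot(x-z)\big)_+$.
- Finite unions of disjoint balls attain (1.3) if their number may grow as $v\searrow0$.
- With at most $n$ convex holes, of any sizes and eccentricities, one loses at least $cn^{-2}v^{(d+4)/(d+2)}$ for small $v$.
- If $g$ has several such minima, each receives an explicit positive share of the volume.

**Notation.** Throughout, $d\in\{2,3\}$ and $\mathsf D\subset\mathbf R^d$ is a bounded Lipschitz domain. Its boundary is divided into a nonempty relatively open part $\Gamma$ and the rest $\Gamma_N$. The space $H^1_\Gamma$ consists of the functions in $H^1(\mathsf D)$ vanishing on $\Gamma$. We write $\hat\mu(\xi)=\int e^{-i\xi\cdot y}\,d\mu(y)$. Functions on $S$ are extended homogeneously of degree zero, and $k=\xi/|\xi|$. Measures converge in the weak-$*$ sense against $C_0(\mathbf R^d)$. The constants $c,C>0$ never depend on $\omega$ or $v$.

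## 2 Optimal topological expansions and clouds of holes

### 2.1 The best perturbation of given volume

**Definition 2.1.** Let $\Omega\subset\mathsf D$ be open and let $K\subset\overline{\mathsf D}\setminus\partial\Omega$ be compact. For measurable $\omega\subset K$ we set

$$
\Omega_\omega:=\Omega\triangle\omega,\qquad\chi:=\chi_\omega,\qquad v:=|\omega|,\qquad L:=v^{\frac1{d+2}},\qquad\tau:=\frac{d+4}{d+2}.
$$

Thus $v^\tau=vL^2=L^{d+4}$. The optimal value $\mathcal V$ is defined by (1.2).

The choice $\Omega=\emptyset$, $K=\overline{\mathsf D}$ is allowed. In that case (1.2) is the classical two-phase design problem with a volume constraint.

**Example 2.2.** Let $\Omega=\emptyset$, $0\in\operatorname{int}K$ and $J(\omega)=\int_\omega|x|^2\,dx$. For small $v$ a single ball is optimal, and $\mathcal V(v)=\frac d{d+2}|B|^{-2/d}v^{1+2/d}$. This is the order of the second term in [21]. It is negligible compared with $v^\tau$.

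### 2.2 The limit problem

**Definition 2.3.** A *symbol* is an even, nonnegative, real analytic function $\sigma$ on $S$. It is *nondegenerate* if its Hessian on $S$ is nonzero at each of its zeros. For a symbol $\sigma$ and a positive definite matrix $Q$ we define, on finite measures,

$$
\mathcal E_\sigma(\mu):=\frac1{(2\pi)^d}\int_{\mathbf R^d}\sigma(\xi)|\hat\mu(\xi)|^2\,d\xi,\qquad
\mathcal I_{Q,\sigma}(\mu):=\frac12\int Qy\cdot y\,d\mu+\mathcal E_\sigma(\mu),
$$

the second for $\mu\ge0$. We denote by $\Psi(M)$ the function minimised in (1.4) and set $\Lambda(Q,\sigma):=\inf_{M>0}\Psi(M)$. For $M>0$ we define the probability density

$$
\phi_M(y):=\frac{d+2}{2|B|\sqrt{\det M}}\,(1-M^{-1}y\cdot y)_+.
$$

**Proposition 2.4.** *Let $t>0$.*

*(a) The infimum of $\mathcal I_{Q,\sigma}$ over nonnegative measures of mass $t$ is $\Lambda(Q,\sigma)t^\tau$. The infimum over continuous compactly supported densities is the same. Moreover, $\Lambda(Q,\sigma)>0$ if and only if $\sigma\not\equiv0$.*

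*(b) If $\sigma$ is nondegenerate, then $\Psi$ has a unique minimiser $M>0$. The unique minimising measure of mass $t$ has the density $t\,\phi_{t^{2/(d+2)}M}$.*

Such ellipsoid laws were proved for anisotropic Riesz kernels of degree $-s$, $s<d$, by Carrillo and Shu [9] and by Frank, Mateu, Mora, Rondi, Scardia and Verdera [12]. We need the endpoint $s=d$, with symbols that have zeros. We give a direct proof, using the decomposition into one dimensional problems from those papers.

Let $\nu_*$ be the probability density proportional to $(1-s^2)_+^{(d+1)/2}$. It is the marginal of $\phi_{\mathrm{Id}}$ in every direction, and its second moment is $1/(d+4)$. For a measure $\nu$ on $\mathbf R$ set $\mathcal N(\nu):=\int_{\mathbf R}|t|^{d-1}|\hat\nu(t)|^2\,dt$.

**Lemma 2.5.** *Let $\nu$ be a probability measure with $\int s^2d\nu=r^2/(d+4)$, $r>0$. Then $\mathcal N(\nu)\ge r^{-d}\mathcal N(\nu_*)$. Equality holds exactly for $\nu=r^{-1}\nu_*(\cdot/r)$.*

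*Proof.* By scaling we may take $r=1$. We may also assume $\mathcal N(\nu)<\infty$, so that $\nu\in L^2$. Define $V\in L^2$ by $\hat V=|t|^{d-1}\hat\nu_*$. We claim that, for some $c>0$,

$$
V(s)\ge c\,(1-d\,s^2),\qquad\text{with equality for }|s|<1.\tag{2.1}
$$

For $d=3$ we have $V=-\nu_*''=c(1-3s^2)\chi_{(-1,1)}$, which gives (2.1).

For $d=2$ let $\Phi(\zeta)=(\zeta^2-1)^{3/2}-\zeta^3+\frac32\zeta$ in the upper half plane, with the branch that decays at infinity. Then $-\operatorname{Im}\Phi$ is the bounded harmonic extension of $(1-s^2)_+^{3/2}$. Hence $V$ is a positive multiple of

$$
\operatorname{Re}\Phi'(s)=\tfrac32(1-2s^2)+3|s|\,(s^2-1)_+^{1/2},
$$

and (2.1) follows again.

Since $\nu$ and $\nu_*$ have the same mass and second moment, (2.1) gives $\int V(\nu-\nu_*)\,ds\ge0$. The lemma now follows from

$$
\mathcal N(\nu)=\mathcal N(\nu_*)+\mathcal N(\nu-\nu_*)+4\pi\int V(\nu-\nu_*)\,ds.\qquad\square
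$$

*Proof of Proposition 2.4.* Multiplying a measure by $t$ and dilating it by $t^{1/(d+2)}$ multiplies $\mathcal I:=\mathcal I_{Q,\sigma}$ by $t^\tau$. So let $t=1$. The case $\sigma\equiv0$ is trivial. Otherwise $\sigma>0$ almost everywhere, by analyticity.

*ad (a):* Let $\mu$ be a probability measure with $\mathcal I(\mu)<\infty$. Set $M:=(d+4)\int y\otimes y\,d\mu$, and let $\mu_k$ be the image of $\mu$ under $y\mapsto k\cdot y$. In polar coordinates,

$$
\mathcal E_\sigma(\mu)=\frac1{2(2\pi)^d}\int_S\sigma(k)\,\mathcal N(\mu_k)\,dk.
$$

For $\sigma=1$ and $\mu=\phi_{\mathrm{Id}}$ this reads

$$
\frac{|S|\,\mathcal N(\nu_*)}{2(2\pi)^d}=\int\phi_{\mathrm{Id}}^2\,dy=\frac{2(d+2)}{(d+4)|B|}.
$$

Extend $\Psi$ to $M\ge0$ by the same formula, with values in $(0,\infty]$. Lemma 2.5 with $r^2=Mk\cdot k$ gives $\mathcal I(\mu)\ge\Psi(M)$. It also gives $\mathcal I(\phi_M)=\Psi(M)$ for $M>0$.

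By monotone convergence, $\Psi(M+\varepsilon\,\mathrm{Id})\to\Psi(M)$ as $\varepsilon\searrow0$. Hence all the infima agree. The function $\Psi$ is coercive and lower semicontinuous on $\{M\ge0\}$. It therefore attains its infimum there, and this infimum is positive.

*ad (b):* The minimiser $M\ge0$ is unique, because $\Psi$ is strictly convex where it is finite. Suppose that $M\mathbf n=0$ for a unit vector $\mathbf n$. By monotone convergence, the right derivative of $\varepsilon\mapsto\Psi(M+\varepsilon\,\mathbf n\otimes\mathbf n)$ at $0$ equals

$$
\frac{Q\mathbf n\cdot\mathbf n}{2(d+4)}-c\int_S\frac{\sigma(k)(k\cdot\mathbf n)^2}{(Mk\cdot k)^{1+d/2}}\,dk.
$$

Near $\mathbf n$ use $k':=k-(k\cdot\mathbf n)\mathbf n$ as a coordinate on $S$. We have $Mk\cdot k\le C|k'|^2$. By nondegeneracy, $\sigma(k)\ge c|k'|^2$ for small $k'$ in some open cone. Since $|k'|^{-d}$ is not integrable near the vertex of a cone in $\mathbf R^{d-1}$, the derivative is $-\infty$. This contradicts minimality, so $M>0$.

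If $\mu$ is a minimiser, its matrix is $M$, and equality holds in Lemma 2.5 for almost every $k$. Hence $\hat\mu=\hat\phi_M$. $\square$

### 2.3 Abstract expansion with arbitrarily many holes

Fix a number $g_*$, a finite set $Z=\{z_1,\dots,z_m\}\subset\operatorname{int}K$, positive definite matrices $Q_i$ and symbols $\sigma_i$. Write $\mathcal I_i:=\mathcal I_{Q_i,\sigma_i}$ and $\Lambda_i:=\Lambda(Q_i,\sigma_i)$, and set

$$
\Lambda:=\Big(\sum_{i=1}^m\Lambda_i^{-\frac{d+2}2}\Big)^{-\frac2{d+2}},
$$

with $\Lambda:=0$ if some $\Lambda_i$ vanishes. To a set $\omega\subset K$ of volume $v>0$ we associate the rescaled excess and the probability measures

$$
\mathcal F(\omega):=\frac{J(\Omega_\omega)-J(\Omega)-g_*v}{v^\tau},\qquad\mu^i_\omega:=L^{-2}\chi(z_i+Ly)\,dy.
$$

**Theorem 2.6.** *Assume the following.*

*(A1) For all $\omega\subset K$ of small volume, $\mathcal F(\omega)\ge c\,v^{-\tau}\int_\omega\operatorname{dist}(x,Z)^2dx-C$.*

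*(A2) If $|\omega_l|\to0$, $\mathcal F(\omega_l)$ is bounded and $\mu^i_{\omega_l}\to\mu^i$ for every $i$, then $\liminf_l\mathcal F(\omega_l)\ge\sum_i\mathcal I_i(\mu^i)$.*

*(A3) If $0\le\phi_i\in C_c(\mathbf R^d)$ and $\sum_i\int\phi_i=1$, then $\limsup_{v\searrow0}\inf_{|\omega|=v}\mathcal F(\omega)\le\sum_i\mathcal I_i(\phi_i)$.*

*Then:*

*(a) $\mathcal V(v)=J(\Omega)+g_*v+\Lambda v^\tau+o(v^\tau)$.*

*If all $\sigma_i$ are nondegenerate, then $\Lambda>0$ and the following also hold.*

*(b) Let $M_i$ be the matrix of Proposition 2.4(b) for $(Q_i,\sigma_i)$. If $|\omega_l|\to0$ and $\mathcal F(\omega_l)\to\Lambda$, then*

$$
\mu^i_{\omega_l}\to\bar\phi_i:=\Big(\frac\Lambda{\Lambda_i}\Big)^{\frac{d+2}2}\phi_{(\Lambda/\Lambda_i)M_i}\qquad(i=1,\dots,m).
$$

*(c) Let $\Lambda^{(n)}$ be the lower limit, as $v\searrow0$, of the infimum of $\mathcal F$ over unions of at most $n$ convex sets with total volume $v$. Then $\Lambda^{(n)}>\Lambda$. If $\sigma_1(k)\ge(\mathbf t\cdot k)^2$ for some vector $\mathbf t\ne0$, then $\Lambda^{(n)}\ge\Lambda+cn^{-2}$, with $c$ independent of $n$.*

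*Proof.* *ad (a):* The minimum of $\sum_i\Lambda_it_i^\tau$ over $t_i\ge0$ with $\sum_it_i=1$ is $\Lambda$. If all $\Lambda_i$ are positive, it is attained only at $t_i=(\Lambda/\Lambda_i)^{(d+2)/2}$. Thus (A3) and Proposition 2.4(a) give the upper bound.

Now let $|\omega_l|\to0$ with $\mathcal F(\omega_l)$ bounded above. By (A1) it is also bounded below, and the proportion of $\omega_l$ outside $\bigcup_iB_{RL}(z_i)$ is at most $C/R^2$. For fixed $R$ these balls are eventually disjoint. Hence, along a subsequence, $\mu^i_{\omega_l}\to\mu^i$, and the masses $t_i$ of the limits add up to one. By (A2),

$$
\liminf_l\mathcal F(\omega_l)\ge\sum_i\mathcal I_i(\mu^i)\ge\sum_i\Lambda_it_i^\tau\ge\Lambda.\tag{2.2}
$$

*ad (b):* By Proposition 2.4(b), the equality $\sum_i\mathcal I_i(\mu^i)=\Lambda$ forces $\mu^i=\bar\phi_i$. This identifies the limit of every convergent subsequence.

*ad (c):* We may assume $\Lambda^{(n)}<\infty$. Choose a sequence realising $\Lambda^{(n)}$, with limits $\mu^i$ as above. After rescaling about $z_1$, each of the $n$ convex sets has volume at most $L^2$. Along a subsequence their closures converge in the sense of Kuratowski to closed convex sets, possibly empty. A limit cannot contain a nondegenerate simplex, because the volumes tend to zero.

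Hence $\mu^1$ is supported in a union $P$ of at most $n$ hyperplanes. In particular $\mu^1\ne\bar\phi_1$, and (2.2) gives $\Lambda^{(n)}>\Lambda$.

For the rate, use the measures $\frac12(\mu^i+\bar\phi_i)$ as competitors. The parallelogram identity gives

$$
\sum_i\mathcal I_i(\mu^i)-\Lambda\ge\tfrac12\,\mathcal E_{\sigma_1}(\mu^1-\bar\phi_1).
$$

Fix a ball $B'$ on which $\mathbf t\cdot\nabla\bar\phi_1\ge c>0$. For small $\varepsilon>0$, independent of $n$, the points within distance $2\varepsilon/n$ of $P\cup(\mathbf R^d\setminus B')$ fill at most half of $B'$. Mollifying $\big(\operatorname{dist}(\cdot,P\cup(\mathbf R^d\setminus B'))-\varepsilon/n\big)_+$ yields $0\le\varphi\in C_c^\infty(B'\setminus P)$ with $|\nabla\varphi|\le1$ and $\int\varphi\ge c/n$. By Plancherel's formula and the Cauchy–Schwarz inequality,

$$
\frac cn\le\int\varphi\;\mathbf t\cdot\nabla\bar\phi_1\,dy=\int\mathbf t\cdot\nabla\varphi\;d(\mu^1-\bar\phi_1)\le\|\nabla\varphi\|_{L^2}\,\mathcal E_{\sigma_1}(\mu^1-\bar\phi_1)^{1/2}.\qquad\square
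$$

The expansion also gives the gain from nucleation just beyond the threshold.

**Corollary 2.7.** *Assume (A1)–(A3) and $\Lambda>0$, and fix a sufficiently small $v_0>0$. Then, as $t\searrow0$,*

$$
\inf_{|\omega|\le v_0}\big[J(\Omega_\omega)-(g_*+t)|\omega|\big]=J(\Omega)-\frac{2+o(1)}{d+4}\,(\tau\Lambda)^{-\frac{d+2}2}\,t^{\frac{d+4}2}.
$$

*Proof.* Choose $v_0$ so that $\mathcal V(v)-J(\Omega)-g_*v\ge\frac12\Lambda v^\tau$ for $v\le v_0$. Then only volumes $v\le(2t/\Lambda)^{(d+2)/2}$ matter. It remains to minimise $(\Lambda+o(1))v^\tau-tv$. $\square$

### 2.4 Auxiliary results: small sets and laminates

**Lemma 2.8.** *For $\psi\in L^{6/5}(\mathbf R^d)$ supported in $\overline{\mathsf D}$, each of*

$$
\big\||\cdot|^{1-d}*|\psi|\big\|^2_{L^2(\mathsf D)},\qquad\iint|x-y|^{2-d}|\psi(x)\psi(y)|\,dx\,dy,\qquad\|\psi\|^2_{H^{-1}(\mathbf R^d)}
$$

*is at most $C\|\psi\|^2_{L^{6/5}}$. For $\psi=\chi$ this bound is $Cv^{5/3}=o(v^\tau)$.*

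*Proof.* For $d=3$ the first two bounds are cases of the Hardy–Littlewood–Sobolev inequality. For $d=2$ they follow from the inequalities of Young and Hölder. The third is dual to the embedding $H^1\subset L^6$. $\square$

We quote the following from homogenization theory. It holds for conductivity and for elasticity; see [1, Chapters 1 and 2], [17] and [19].

**Lemma 2.9.** *Let $\theta\in L^\infty(\mathsf D;[0,1])$ be nonzero, with compact support in $\operatorname{int}K$. Let $A^*$ be a measurable tensor field. Suppose that, for almost every $x$, $A^*(x)$ is the effective tensor of a finite rank laminate in which the phase present at $x$ is replaced by the other phase in the proportion $\theta(x)$. Then there are sets $\omega_l\subset\operatorname{int}K$ such that $\chi_{\omega_l}\to\theta$ weakly-$*$ in $L^\infty$ and the coefficients of $\Omega_{\omega_l}$ H-converge to $A^*$.*

Changes on sets of vanishing measure do not affect H-limits. We may therefore take each $\omega_l$ to be a finite union of disjoint balls of total volume exactly $\int\theta$. The states converge weakly in $H^1$ to the homogenized state, in whose equation the lower order coefficients are averaged. All functionals below are continuous under this convergence. Hence $\mathcal V(\int\theta)$ is at most the cost of the homogenized state.

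## 3 Asymptotics of $-\operatorname{div}(\beta_\Omega\nabla u_\Omega)+\gamma_\Omega u_\Omega=f_\Omega$ for arbitrary sets

### 3.1 The shape-optimised topological derivative

Let $\beta_1\ne\beta_2$ be positive constants and let $\gamma_1,\gamma_2\ge0$ be constants. Let $f_1,f_2\in C^\infty(\overline{\mathsf D})$, $u_D\in H^1(\mathsf D)$ and $u_N\in L^2(\Gamma_N)$. We consider

$$
J(\Omega)=\int_{\mathsf D}j(x,u_\Omega)\,dx+\int_{\Gamma_N}j_N(x,u_\Omega)\,ds.\tag{3.1}
$$

The integrands are measurable in $x$ and of class $C^2$ in $u$, with bounded second derivatives. At $u=0$ they are integrable and their first derivatives are square integrable. This includes the distributed and the boundary tracking functionals of [21].

Write $u:=u_\Omega$ and $\mathfrak a(\varphi,\psi):=\int_{\mathsf D}\beta_\Omega\nabla\varphi\cdot\nabla\psi+\gamma_\Omega\varphi\psi\,dx$. The adjoint $p\in H^1_\Gamma$ solves

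$$
\mathfrak a(\varphi,p)=-\int_{\mathsf D}\partial_uj(x,u)\varphi\,dx-\int_{\Gamma_N}\partial_uj_N(x,u)\varphi\,ds\qquad\text{for all }\varphi\in H^1_\Gamma.\tag{3.2}
$$

On $K$ let $a:=\beta_\Omega$, let $b$ be the conductivity of the other phase, and set $\delta:=b-a$. These functions are locally constant on $K$. Let $[\gamma]$ and $[f]$ be the corresponding increments of $\gamma_\Omega$ and $f_\Omega$, and set $r:=[\gamma]u-[f]$. Define

$$
g:=rp+\delta\,\nabla u\cdot\nabla p-\frac{\delta^2}{2b}\big(\nabla u\cdot\nabla p+|\nabla u||\nabla p|\big).\tag{3.3}
$$

In the plane, the gradient terms are what one obtains by minimising the topological derivative over all ellipses; see [22], where the adjoint has the opposite sign.

Throughout Sections 3 and 4 we assume:

**(H1)** The functions $u,p,\nabla u,\nabla p$ are continuous on $K$.

**(H2)** The minimum $g_*:=\min_Kg$ is attained exactly on a finite set $Z=\{z_1,\dots,z_m\}\subset\operatorname{int}K$. Near each $z_i$ the functions $u,p$ are of class $C^3$ with nonzero gradients, and $Q_i:=\nabla^2g(z_i)$ is positive definite.

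The regularity required here is automatic if $j$ is smooth and $K\subset\mathsf D$.

For $\lambda>0$ set

$$
g_\lambda:=rp+\delta\,\nabla u\cdot\nabla p-\frac{\delta^2}{4b\lambda}\,|\lambda\nabla u+\nabla p|^2.
$$

This expression is concave in $\lambda$. Its supremum is $g$, attained at $\lambda_0:=|\nabla p|/|\nabla u|$ wherever both gradients are nonzero.

Let $N_0$ be a union of small disjoint open balls about the $z_i$, such that $\overline{N_0}\subset\operatorname{int}K$ and the properties in (H2) hold near $\overline{N_0}$. Let $N$ be the union of the concentric balls of half the radius. We fix a positive weight $\lambda\in C^2(\overline{\mathsf D})$ with

$$
\lambda=\lambda_0\ \text{ on }N_0,\qquad g_\lambda-g_*\ge c\operatorname{dist}(\cdot,Z)^2\ \text{ on }K.\tag{3.4}
$$

To construct it, note that $\lambda_\varepsilon:=\big((|\nabla p|^2+\varepsilon)/(|\nabla u|^2+\varepsilon)\big)^{1/2}$ is continuous on $K$, and that $g_{\lambda_\varepsilon}\to g$ uniformly. For small $\varepsilon$, a sufficiently close smooth positive approximation $\tilde\lambda$ of $\lambda_\varepsilon$ therefore satisfies $g_{\tilde\lambda}>g_*$ on $K\setminus N_0$. Join $\lambda_0$ and $\tilde\lambda$ by a cutoff equal to one on $N_0$. Concavity in $\lambda$ and (H2) give (3.4).

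Finally, define on $K$

$$
F:=\frac\delta{2b}\Big(\nabla u+\frac{\nabla p}\lambda\Big),\qquad H:=\frac\delta2\Big(\nabla u-\frac{\nabla p}\lambda\Big).
$$

Then

$$
\delta\nabla u=bF+H,\qquad\delta\nabla p=\lambda(bF-H),\qquad F\cdot H=0\ \text{ on }N_0.\tag{3.5}
$$

### 3.2 Estimates for the variation of the state

For $\omega\subset K$ set $w:=u_{\Omega_\omega}-u$, $\beta':=\beta_{\Omega_\omega}$ and $\gamma':=\gamma_{\Omega_\omega}$. The central quantity is

$$
\rho:=\nabla w+\chi F.
$$

It measures how far the field is from that of optimally oriented thin holes. By (3.5) we have $\beta'\nabla w+\chi\delta\nabla u=\beta'\rho+\chi H$. Subtracting the state equations gives, for all $\varphi\in H^1_\Gamma$, the two equivalent identities

$$
\int_{\mathsf D}(\beta'\rho+\chi H)\cdot\nabla\varphi+(\gamma'w+\chi r)\varphi\,dx=0,\tag{3.6}
$$

$$
\mathfrak a(w,\varphi)=-\int_\omega\delta\nabla(u+w)\cdot\nabla\varphi+(r+[\gamma]w)\varphi\,dx.\tag{3.7}
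$$

Testing (3.6) with $w$ gives $\|w\|_{H^1(\mathsf D)}\le Cv^{1/2}$. We set

$$
\|w\|_0^2:=\|w\|^2_{L^2(\mathsf D)}+\|w\|^2_{L^2(\partial\mathsf D)},\qquad X:=\|\rho\|^2_{L^2(\mathsf D)}+|\omega\setminus N|.
$$

**Lemma 3.1.** *There is a function $\varepsilon(v)\to0$, independent of $\omega$, such that for small $v$ the following hold with $Y:=v^{5/6}+\varepsilon(v)X^{1/2}$.*

*(a) $\|w\|_0\le CY$.*

*(b) If $h$ is a fixed function, bounded on $K$ and Lipschitz on $N$, then $\big|\int_\omega hw\,dx\big|\le CY(X^{1/2}+Y)$.*

*Proof.* *ad (a):* Assume $w\neq0$, and let $q\in H^1_\Gamma$ solve

$$
\mathfrak a(\varphi,q)=\|w\|_0^{-1}\Big(\int_{\mathsf D}w\varphi\,dx+\int_{\partial\mathsf D}w\varphi\,ds\Big)\qquad\text{for all }\varphi\in H^1_\Gamma.
$$

The map $H^1(\mathsf D)\to L^2(\mathsf D)\times L^2(\partial\mathsf D)$ is compact, so $q$ lies in a fixed compact subset of $H^1(\mathsf D)$. By equi-integrability, $\||q|+|\nabla q|\|_{L^2(\omega)}\le\varepsilon(v)$ with $\varepsilon(v)\to0$.

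The coefficients of $\mathfrak a$ are constant on each ball of $N_0$, so $\|q\|_{H^2(N)}\le C$. The embedding $H^1\subset L^6$ then gives $\||q|+|\nabla q|\|_{L^2(\omega\cap N)}\le Cv^{1/3}$.

Take $\varphi=q$ in (3.7), and use $\nabla w=\rho-F$ on $\omega\setminus N$. We obtain

$$
\|w\|_0\le Cv^{1/2}v^{1/3}+C\varepsilon(v)\big(X^{1/2}+\|w\|_0\big).
$$

For small $v$ the last term can be absorbed.

*ad (b):* By (a), the integral over $\omega\setminus N$ is at most $CX^{1/2}Y$ in absolute value. Let $\omega_0:=\omega\cap N$, and choose $\zeta\in C_c^\infty(N_0)$ equal to one on $N$. Then

$$
\nabla(\zeta w)=G-\chi_{\omega_0}F,\qquad G:=\zeta\rho+w\nabla\zeta-\zeta\chi_{\omega\setminus N}F,\qquad\|G\|_{L^2}\le C(X^{1/2}+Y).
$$

We insert this into the representation

$$
(\zeta w)(x)=\frac1{|S|}\int\frac{x-y}{|x-y|^d}\cdot\nabla(\zeta w)(y)\,dy.
$$

By Lemma 2.8, the contribution of $G$ to $\int_{\omega_0}hw$ is bounded by $Cv^{5/6}\|G\|_{L^2}$. The kernel is odd, so the other contribution equals

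$$
-\frac1{2|S|}\int_{\omega_0}\int_{\omega_0}\frac{x-y}{|x-y|^d}\cdot\big(h(x)F(y)-h(y)F(x)\big)\,dx\,dy.
$$

The integrand is bounded by $C|x-y|^{2-d}$. By Lemma 2.8 this term is $O(v^{5/3})$. $\square$

The cancellation in the last step is essential. Without it the bound would be $v^{1+1/d}$, which is not $o(v^\tau)$.

### 3.3 An expansion that is uniform in the perturbation

**Theorem 3.2.** *Assume (H1) and (H2). Uniformly over all measurable $\omega\subset K$, as $v\searrow0$,*

$$
J(\Omega_\omega)-J(\Omega)-g_*v=(1+o(1))\left[\int_\omega(g_\lambda-g_*)\,dx+\int_{\mathsf D}\lambda\beta'|\rho|^2\,dx\right]+O(v^{19/12}).\tag{3.8}
$$

Both integrands are nonnegative, and $19/12>\tau$. The proof adds a div–curl product with a variable multiplier and completes a square. This is the translation method of Murat and Tartar; compare [17] and [14].

*Proof.* By (3.2), $J(\Omega_\omega)-J(\Omega)=-\mathfrak a(w,p)+O(\|w\|_0^2)$. With (3.7) this becomes

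$$
J(\Omega_\omega)-J(\Omega)=\int_\omega\delta\nabla(u+w)\cdot\nabla p+(r+[\gamma]w)p\,dx+O(\|w\|_0^2).
$$

We add (3.6) with $\varphi=\lambda w$. On $\omega$ we have

$$
rp+\delta\nabla(u+w)\cdot\nabla p+\lambda(b\nabla w+\delta\nabla u)\cdot\nabla w=g_\lambda+\lambda b\,|\nabla w+F|^2,
$$

and outside $\omega$ we have $\nabla w=\rho$. With $h:=H\cdot\nabla\lambda+\lambda r+[\gamma]p$ it follows that

$$
J(\Omega_\omega)-J(\Omega)=\int_\omega g_\lambda+\int_{\mathsf D}\lambda\beta'|\rho|^2+\int_{\mathsf D}w\,\beta'\rho\cdot\nabla\lambda+\int_\omega hw+O(\|w\|_0^2).
$$

By Lemma 3.1, the last three terms are bounded by

$$
CY(X^{1/2}+Y)\le C\big(\varepsilon(v)+v^{1/12}\big)X+Cv^{19/12}.
$$

By (3.4), the bracket in (3.8) is at least $cX$. $\square$

## 4 Optimal expansion of tracking type functionals

### 4.1 The second term

**Theorem 4.1.** *Let $J$ be given by (1.1) and (3.1), with $\beta_1\ne\beta_2$, and assume (H1) and (H2). Let $\sigma_i$ be the symbol (1.5) at $z_i$. Then*

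$$
\mathcal V(v)=J(\Omega)+g_*v+\Lambda v^{\frac{d+4}{d+2}}+o\big(v^{\frac{d+4}{d+2}}\big),\qquad\Lambda=\Big(\sum_{i=1}^m\Lambda(Q_i,\sigma_i)^{-\frac{d+2}2}\Big)^{-\frac2{d+2}}>0.
$$

*The same expansion holds for the infimum over finite unions of disjoint balls. Every family attaining it has the limit profiles of Theorem 2.6(b). For unions of at most $n$ convex sets we have $\Lambda^{(n)}\ge\Lambda+cn^{-2}$.*

*Proof.* In terms of the values at $z_i$, formula (1.5) reads

$$
\sigma_i(k)=\lambda\Big(a|F|^2-a(F\cdot k)^2+\frac1a(H\cdot k)^2\Big).\tag{4.1}
$$

This is the restriction to $S$ of a positive semidefinite quadratic form. The form is nonzero, because $bF+H=\delta\nabla u\ne0$. Hence $\sigma_i$ is nondegenerate and dominates $(\mathbf t\cdot k)^2$ for some $\mathbf t\ne0$. It remains to verify the assumptions of Theorem 2.6.

*ad (A1):* This follows from (3.8) and (3.4).

*ad (A2):* Pass to a subsequence realising the lower limit. By (3.8) we have $X\le CL^{d+4}$, and Lemma 3.1(a) gives $\|w\|_0=o(L^{2+d/2})$.

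Fix $i$. The fields $\rho_L(y):=L^{-2}\rho(z_i+Ly)$, extended by zero, are bounded in $L^2(\mathbf R^d)$. We may assume that they converge weakly to some $P_i$. On any fixed ball, $\beta'(z_i+L\,\cdot)$ eventually differs from $a$ only on a set of measure at most $L^2$. Hence, weakly in $L^2_{\rm loc}$,

$$
\beta'(z_i+L\,\cdot)\,\rho_L\rightharpoonup aP_i,\qquad\sqrt{\lambda\beta'}\,(z_i+L\,\cdot)\,\rho_L\rightharpoonup\sqrt{\lambda(z_i)a}\;P_i.
$$

Test (3.6) with $\varphi((x-z_i)/L)$, where $\varphi\in C_c^\infty(\mathbf R^d)$, and divide by $L^{d+1}$. The terms of order zero are then $O(L)$. In addition, $\rho-\chi F$ is a gradient. With $F$ and $H$ evaluated at $z_i$, we obtain in the limit

$$
\operatorname{div}(aP_i+\mu^iH)=0,\qquad\operatorname{curl}(P_i-\mu^iF)=0.
$$

Taking Fourier transforms gives

$$
\hat P_i=\hat\mu^i\Big(F-(F\cdot k)k-\frac1a(H\cdot k)k\Big)\qquad\text{a.e.}
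$$

By (4.1), $\lambda(z_i)a\|P_i\|_{L^2}^2=\mathcal E_{\sigma_i}(\mu^i)$.

Moreover, $L^{-2}(g_\lambda(z_i+Ly)-g_*)\to\frac12Q_iy\cdot y$ locally uniformly. Restrict both integrals in (3.8) to the disjoint balls $B_{RL}(z_i)$, use lower semicontinuity, and let $R\to\infty$. This proves (A2).

*ad (A3):* Set

$$
\theta(x):=L^2\sum_i\phi_i\Big(\frac{x-z_i}L\Big).\tag{4.2}
$$

Then $\int\theta=v$. For small $v$ we have $\theta\le1$ and $\operatorname{supp}\theta\subset N$. By (3.5) there is a measurable unit field $\mathbf n$ on $N$ with $F\in\mathbf R\mathbf n$ and $H\perp\mathbf n$. The simple laminate with normal $\mathbf n$ has the effective conductivity

$$
A^*=(a+\theta\delta)(\mathrm{Id}-\mathbf n\otimes\mathbf n)+\frac{ab}{b-\theta\delta}\,\mathbf n\otimes\mathbf n.
$$

On $N$, (3.5) gives $g-rp=\frac\lambda\delta(ab|F|^2-|H|^2)$ and

$$
\begin{aligned}
(A^*-a)\nabla u&=\theta(aF+H)+\theta^2\tfrac{a\delta}bF+O(\theta^3),\\
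(A^*-a)\nabla p&=\theta\lambda(aF-H)+O(\theta^2),\\
(A^*-a)\nabla u\cdot\nabla p&=\theta(g-rp)+\theta^2\lambda a|F|^2+O(\theta^3).
\end{aligned}\tag{4.3}
$$

Let $u+w^*$ be the homogenized state and $J^*$ its cost. Then

$$
\mathfrak a(w^*,\varphi)=-\int_N(A^*-a)\nabla(u+w^*)\cdot\nabla\varphi+\theta(r+[\gamma]w^*)\varphi\,dx.\tag{4.4}
$$

Hence $\|w^*\|_{H^1}\le C\|\theta\|_{L^2}\le Cv^{\tau/2}$. The duality argument of Lemma 3.1(a) gives $\|w^*\|_0\le Cv^{\tau/2}|\operatorname{supp}\theta|^{1/3}=o(v^{\tau/2})$. Taking $\varphi=p$ in (4.4) and using (4.3), we find

$$
J^*-J(\Omega)=\int_N\theta g+\theta^2\lambda a|F|^2+\theta\lambda(aF-H)\cdot\nabla w^*\,dx+o(v^\tau).\tag{4.5}
$$

The fields $L^{-2}(\nabla w^*)(z_i+L\,\cdot)$ are bounded in $L^2$. Any weak limit $W_i$ is curl free. By (4.3) and (4.4) it satisfies $\operatorname{div}\big(aW_i+\phi_i(aF+H)\big)=0$, with $F$ and $H$ evaluated at $z_i$. Therefore

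$$
\hat W_i=-\tfrac1a\,\hat\phi_i\,\big((aF+H)\cdot k\big)k.
$$

Now (4.5), Plancherel's formula and (4.1) give

$$
v^{-\tau}\big(J^*-J(\Omega)-g_*v\big)\to\sum_i\mathcal I_i(\phi_i).
$$

By Lemma 2.9 and the remarks after it, $J^*$ is a limit of costs of finite unions of disjoint balls of volume $v$. This proves (A3) and the statement about balls. $\square$

### 4.2 Explicit constants in dimension $d=2$

Let $\vartheta$ be the angle between $\nabla u(z_i)$ and $\nabla p(z_i)$. Since $F\perp H$, we can choose orthonormal coordinates in which

$$
\sigma_i(k)=\kappa k_1^2,\qquad\kappa=\delta^2|\nabla u||\nabla p|\Big(\frac a{b^2}\cos^2\frac\vartheta2+\frac1a\sin^2\frac\vartheta2\Big).
$$

Suppose that $Q_i=\operatorname{diag}(q_1,q_2)$ in these coordinates. By uniqueness and reflection symmetry, $M_i=\ell^2\operatorname{diag}(1,s^2)$ with $\ell,s>0$. Evaluating the integral in (1.4) gives

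$$
\Psi=\frac{\ell^2}{12}(q_1+q_2s^2)+\frac{4\kappa}{3\pi\ell^2(1+s)}.
$$

Minimising first in $\ell$ and then in $s$, we obtain

$$
s=\sqrt{1+q_1/q_2}-1,\qquad\Lambda_i=\frac23\sqrt{\frac{2\kappa q_2s}\pi}.\tag{4.6}
$$

**Example 4.2.** Let $\mathsf D$ be the unit disc, with conductivity $1+\delta$ on $\omega$ and $1$ elsewhere, where $\delta>0$. Let $u_\omega$ solve the equation without lower order terms or sources, with $u_\omega=x_1$ on $\partial\mathsf D$. Then

$$
\inf_{\omega\subset\mathsf D,\ |\omega|=v}\ \int_{\mathsf D}u_\omega^2\,dx=\frac\pi4-\frac{\delta v}4+\frac{(\delta v)^{3/2}}{3\sqrt\pi}+o(v^{3/2}).
$$

To leading order, the optimal local volume fraction is $\frac2\delta\big(\sqrt{\delta v/\pi}-|x|^2\big)_+$.

*Proof.* Take $\Omega=\emptyset$ and $K=\overline{\mathsf D}$. Then $u=x_1$ and $p=-\frac14x_1(1-|x|^2)$. With $P:=4\nabla p=(-1+3x_1^2+x_2^2,\ 2x_1x_2)$ and $b=1+\delta$, we have

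$$
\frac{4g}\delta=\frac1b\,P_1+\frac\delta b\,\frac{P_1-|P|}2.
$$

Here $P_1\ge-1$, with equality only at the origin. Also $P_1-|P|\ge-2$ on $K$, because $P_2^2\le4(P_1+1)$. Thus $Z=\{0\}$ and $g_*=-\delta/4$.

Near the origin $g=\frac\delta4(-1+3x_1^2+x_2^2)+O(|x|^4)$. So $q_1=3\delta/2$, $q_2=\delta/2$ and $\sigma(k)=\frac14\delta^2k_1^2$. Formula (4.6) gives $s=1$ and $\Lambda=\delta^{3/2}/(3\sqrt\pi)$, and the optimal $\ell$ satisfies $\ell^4=\delta/\pi$. $\square$

## 5 Optimal expansion of the compliance in linear elasticity

### 5.1 The second term

Let $\mathbb A$ and $\mathbb B$ be constant Hooke tensors, possibly anisotropic, with $0<\mathbb B<\mathbb A$ as quadratic forms on symmetric matrices. Let $\mathbb A_\Omega$ equal $\mathbb A$ in $\Omega$ and $\mathbb B$ elsewhere, and let $K\subset\Omega$ be compact. For $f\in C^\infty(\overline{\mathsf D})^d$ and $u_N\in L^2(\Gamma_N)^d$, the displacement $u=u_\Omega\in(H^1_\Gamma)^d$ solves

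$$
\mathfrak a(u,\varphi):=\int_{\mathsf D}\mathbb A_\Omega e(u):e(\varphi)\,dx=\int_{\mathsf D}f\cdot\varphi\,dx+\int_{\Gamma_N}u_N\cdot\varphi\,ds=:\mathfrak l(\varphi)
$$

for all $\varphi\in(H^1_\Gamma)^d$. Here $e(u)$ is the symmetric gradient. The compliance is $J(\Omega)=\mathfrak l(u_\Omega)$.

For $k\in S$ and a symmetric matrix $\eta$, let $\mathbb G(k)\eta$ be the unique symmetrised product $\mathbf c\odot k$, $\mathbf c\in\mathbf R^d$, with $(\mathbb A(\mathbf c\odot k)-\eta)k=0$. The tensor $\mathbb G(k)$ is symmetric, even and analytic in $k$, and $0\le\mathbb G(k)\le\mathbb A^{-1}$. Set $\mathbb T:=(\mathbb A-\mathbb B)^{-1}$ and

$$
\mathfrak m(\eta):=\min_{k\in S}\mathbb G(k)\eta:\eta,\qquad\mathcal G(e):=\max_\eta\big[2\eta:e-\mathbb T\eta:\eta+\mathfrak m(\eta)\big].\tag{5.1}
$$

This is the dilute limit of the Hashin–Shtrikman bound; see [3, 16].

Since $\mathbb T>\mathbb A^{-1}$, the bracket is uniformly concave. Its maximiser $\eta(e)$ is therefore unique and Lipschitz in $e$. By homogeneity,

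$$
\mathcal G(e)=\eta(e):e,\qquad\mathfrak m(\eta(e))=\mathbb T\eta(e):\eta(e)-\eta(e):e.\tag{5.2}
$$

Let $\mathcal O$ be the largest open set of strains on which $\eta$ is of class $C^\infty$. The map $\eta$ is semialgebraic, so $\mathcal O$ is dense and of full measure [5].

**Theorem 5.1.** *Suppose that $g:=\mathcal G(e(u))$ attains its minimum $g_*$ over $K$ exactly at finitely many points $z_i\in\operatorname{int}K$. Suppose that $e(u)(z_i)\in\mathcal O$ and that $Q_i:=\nabla^2g(z_i)$ is positive definite. With $\eta_i:=\eta(e(u)(z_i))$, set*

$$
\sigma_i(k):=\mathbb G(k)\eta_i:\eta_i-\mathfrak m(\eta_i).
$$

*(a) Assumptions (A1)–(A3) hold. Hence $\mathcal V(v)=J(\Omega)+g_*v+\Lambda v^\tau+o(v^\tau)$. We have $\Lambda>0$ if and only if no $\sigma_i$ vanishes identically.*

*(b) Suppose that $\mathbb A$ and $\mathbb B$ are isotropic, and that each stress $\mathbb Ae(u)(z_i)$ has a positive and a negative eigenvalue. Then all $\sigma_i$ are nondegenerate. Hence $\Lambda>0$, optimal families have the profiles of Theorem 2.6(b), and $\Lambda^{(n)}>\Lambda$ for every $n$.*

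In this setting the completed square of Section 3 is replaced by a positivity theorem for pseudodifferential operators.

By (5.2), both $\eta(e(u))$ and $\mathfrak m(\eta(e(u)))$ are smooth near $Z=\{z_i\}$. By uniform approximation away from $Z$ and a partition of unity, we choose smooth compactly supported $\tilde\eta$ and $\tilde{\mathfrak m}$ on $\mathbf R^d$ with the following properties:

- They agree with $\eta(e(u))$ and $\mathfrak m(\eta(e(u)))$ near $Z$.
- They satisfy $\tilde{\mathfrak m}\le\mathfrak m(\tilde\eta)$ everywhere.
- The function $\tilde g:=2\tilde\eta:e(u)-\mathbb T\tilde\eta:\tilde\eta+\tilde{\mathfrak m}$, which equals $g$ near $Z$, satisfies

$$
\tilde g-g_*\ge c\operatorname{dist}(\cdot,Z)^2\quad\text{on }K.\tag{5.3}
$$

Compact support is obtained by multiplying $\tilde\eta$ by a cutoff and $\tilde{\mathfrak m}$ by its square. Let $\mathbb G(D)$ be the Fourier multiplier with symbol $\mathbb G$, and define the symmetric form

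$$
\mathcal B(\psi,\psi'):=\int_{\mathbf R^d}\psi\,\tilde\eta:\mathbb G(D)(\psi'\tilde\eta)-\tilde{\mathfrak m}\,\psi\psi'\,dx.
$$

**Lemma 5.2.**

*(a) For all $\omega\subset K$ we have $J(\Omega_\omega)-J(\Omega)\ge\int_\omega\tilde g\,dx+\mathcal B(\chi,\chi)-Cv^2$.*

*(b) For all real $\psi\in L^2$ supported in $K$ we have $\mathcal B(\psi,\psi)\ge-C\|\psi\|^2_{L^{6/5}}$.*

*Proof.* *ad (a):* The compliance is the maximum of $2\mathfrak l(\varphi)-\int\mathbb A_{\Omega_\omega}e(\varphi):e(\varphi)$. Take $\varphi=u+w$ and use $(\mathbb A-\mathbb B)e:e\ge2\tilde\eta:e-\mathbb T\tilde\eta:\tilde\eta$ on $\omega$. For every $w\in(H^1_\Gamma)^d$ this gives

$$
J(\Omega_\omega)-J(\Omega)\ge\int_\omega(\tilde g-\tilde{\mathfrak m})\,dx+2\int_\omega\tilde\eta:e(w)\,dx-\mathfrak a(w,w).\tag{5.4}
$$

Let $W$ be the decaying solution of $\operatorname{div}(\mathbb Ae(W)-\chi\tilde\eta)=0$ in $\mathbf R^d$. Then $e(W)=\mathbb G(D)(\chi\tilde\eta)$ and $\int_{\mathbf R^d}\mathbb Ae(W):e(W)=\int_\omega\tilde\eta:e(W)$. The field $W$ is the convolution of $\chi\tilde\eta$ with a kernel that is homogeneous of degree $1-d$ and smooth away from the origin.

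Choose $\zeta\in C_c^\infty(\Omega;[0,1])$ equal to one near $K$. On $\operatorname{supp}\nabla\zeta$ we have $|W|+|\nabla W|\le Cv$. Hence $\mathfrak a(\zeta W,\zeta W)\le\int_\omega\tilde\eta:e(W)+Cv^2$. Now take $w=\zeta W$ in (5.4).

*ad (b):* Set $s(x,\xi):=\mathbb G(\xi)\tilde\eta(x):\tilde\eta(x)-\tilde{\mathfrak m}(x)\ge0$. The operator $\mathbb G(D)$ is the sum of a constant tensor and a principal value convolution. The kernel $\mathbb K$ of the latter is even, takes symmetric values and satisfies $|\mathbb K(x)|\le C|x|^{-d}$. Symmetrising in $x$ and $y$ gives

$$
\int\psi\,s(x,D)\psi\,dx-\mathcal B(\psi,\psi)=\frac12\iint\psi(x)\psi(y)\,\mathbb K(x-y)\big(\tilde\eta(x)-\tilde\eta(y)\big):\big(\tilde\eta(x)-\tilde\eta(y)\big)\,dx\,dy.
$$

By Lemma 2.8 the right-hand side is $O(\|\psi\|^2_{L^{6/5}})$.

Split $s=s_0+s_1$ by a smooth cutoff near $\xi=0$. The low frequency part $s_0(x,D)$ has a bounded kernel and contributes $O(\|\psi\|^2_{L^1})$. The symbol $s_1$ is scalar, nonnegative and of class $S^0_{1,0}$.

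The Fefferman–Phong inequality [10] states that $\operatorname{Re}\langle s'(x,D)\varphi,\varphi\rangle\ge-C\|\varphi\|^2_{L^2}$ for every nonnegative scalar symbol $s'\in S^2_{1,0}$. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The symbol of $\langle D\rangle s_1(x,D)\langle D\rangle$ is $s_1\langle\xi\rangle^2$, plus a purely imaginary symbol of order one, plus a symbol of order zero. The operators of the last two have bounded real parts. Taking $\varphi=\langle D\rangle^{-1}\psi$, we obtain

$$
\operatorname{Re}\langle s_1(x,D)\psi,\psi\rangle\ge-C\|\psi\|^2_{H^{-1}}.
$$

Lemma 2.8 finishes the proof. $\square$

### 5.2 Proof of Theorem 5.1

*ad (a):* Assumption (A1) follows from Lemma 5.2 and (5.3).

For (A2), the term $\int_\omega(\tilde g-g_*)$ is treated as in Section 4. It remains to show that

$$
\liminf v^{-\tau}\mathcal B(\chi,\chi)\ge\sum_i\mathcal E_{\sigma_i}(\mu^i).\tag{5.5}
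$$

For real $\varphi_i\in C_c^\infty(\mathbf R^d)$ set $\psi:=L^2\sum_i\varphi_i((\cdot-z_i)/L)$. Then $\|\chi-\psi\|^2_{L^{6/5}}\le C(v^{5/3}+L^{4+5d/3})=o(v^\tau)$. Lemma 5.2(b), applied to $\chi-\psi$, gives

$$
\mathcal B(\chi,\chi)\ge2\mathcal B(\chi,\psi)-\mathcal B(\psi,\psi)-o(v^\tau).
$$

The functions $\varphi_i\,\tilde\eta(z_i+L\,\cdot)$ converge to $\varphi_i\eta_i$ in the Schwartz space, so their Fourier transforms converge in $L^1$. Therefore

$$
\tilde\eta(z_i+L\,\cdot):\mathbb G(D)\big(\varphi_i\,\tilde\eta(z_i+L\,\cdot)\big)-\tilde{\mathfrak m}(z_i+L\,\cdot)\,\varphi_i\ \longrightarrow\ \sigma_i(D)\varphi_i\in C_0(\mathbf R^d)
$$

uniformly on $\mathbf R^d$. In particular, the terms of $\mathcal B(\psi,\psi)$ that couple different points $z_i$ are $o(v^\tau)$. We obtain

$$
\liminf v^{-\tau}\mathcal B(\chi,\chi)\ge\sum_i\frac1{(2\pi)^d}\int\sigma_i\big(2\operatorname{Re}(\hat\varphi_i\overline{\hat\mu^i})-|\hat\varphi_i|^2\big)\,d\xi.
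$$

The right-hand side is continuous in $\varphi_i\in W^{d+1,1}(\mathbf R^d)$. We may therefore take $\hat\varphi_i=e^{-\varepsilon|\xi|^2}\hat\mu^i$. Letting $\varepsilon\searrow0$ gives (5.5) by monotone convergence.

For (A3), let $\mathcal C$ be the convex hull of $\{\mathbb G(k):k\in S\}$, which is compact. The function $2\eta:e-(\mathbb T-\mathbb S)\eta:\eta$ is affine in $\mathbb S\in\mathcal C$ and uniformly concave in $\eta$. It therefore has a saddle point, at which $\eta=\eta(e)$ and

$$
(\mathbb T-\mathbb S)\eta=e,\qquad\mathbb S\eta:\eta=\mathfrak m(\eta).\tag{5.6}
$$

The set of such $\mathbb S$ has a closed graph as a function of $e$. So we can choose $\mathbb S(x)$ measurably for $e=e(u)(x)$.

Let $\theta$ be given by (4.2). By the lamination formula of Francfort and Murat [11], see also [1, Section 2.3],

$$
\mathbb A^*:=\mathbb A-\theta\big(\mathbb T-(1-\theta)\mathbb S\big)^{-1}
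$$

is a finite rank laminate containing $\mathbb B$ in the proportion $\theta$. From (5.2) and (5.6) we get

$$
(\mathbb A-\mathbb A^*)e(u)=\theta\eta+O(\theta^2),\qquad(\mathbb A-\mathbb A^*)e(u):e(u)=\theta g-\theta^2\mathfrak m(\eta)+O(\theta^3).
$$

The homogenized state $u+w^*$ satisfies $\mathfrak a(w^*,\varphi)=\int_K(\mathbb A-\mathbb A^*)e(u+w^*):e(\varphi)\,dx$. Korn's inequality gives $\|w^*\|_{H^1}\le Cv^{\tau/2}$. The compliance increases by

$$
\mathfrak l(w^*)=\mathfrak a(w^*,u)=\int_K\theta g-\theta^2\mathfrak m(\eta)+\theta\,\eta:e(w^*)\,dx+o(v^\tau).
$$

Any weak limit of $L^{-2}(\nabla w^*)(z_i+L\,\cdot)$ has curl free rows. Its symmetric part $E_i$ satisfies $\operatorname{div}(\mathbb AE_i-\phi_i\eta_i)=0$. Hence $E_i=\mathbb G(D)(\phi_i\eta_i)$, and

$$
v^{-\tau}\big(\mathfrak l(w^*)-g_*v\big)\to\sum_i\mathcal I_i(\phi_i).
$$

Lemma 2.9 gives (A3). The criterion for $\Lambda>0$ is Proposition 2.4(a).

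*ad (b):* Let $\lambda_A,\mu_A$ be the Lamé constants of $\mathbb A$. We first show that $\eta_i$ is not a multiple of the identity. We have

$$
\mathbb A\,\mathbb G(k)\,\mathrm{Id}=\frac{\lambda_A\mathrm{Id}+2\mu_Ak\otimes k}{\lambda_A+2\mu_A}\le\mathrm{Id},
$$

whereas $\mathbb A\mathbb T\,\mathrm{Id}$ is the identity times a factor larger than one. If $\eta_i=t\,\mathrm{Id}$, then (5.6) shows that $\mathbb Ae(u)(z_i)$ is $t$ times a positive definite matrix. This contradicts the hypothesis on the stress.

Next,

$$
\mathbb G(k)\eta:\eta=\frac{|\eta k|^2}{\mu_A}-\frac{\lambda_A+\mu_A}{\mu_A(\lambda_A+2\mu_A)}(\eta k\cdot k)^2,\qquad\lambda_A+\mu_A>0.
$$

In an eigenbasis of $\eta_i$ we thus have $\sigma_i(k)=\Sigma(k_1^2,\dots,k_d^2)$, where $\Sigma$ is concave, nonnegative and nonconstant on the unit simplex.

Let $k^0$ be a zero of $\sigma_i$, corresponding to the point $t^0$ of the simplex, and choose $t^1$ with $\Sigma(t^1)>0$. For $0<s<1$ let $k^s\in S$ correspond to $(1-s)t^0+st^1$, with the same signs as $k^0$. Then $|k^s-k^0|^2\le2s$, and concavity gives

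$$
\sigma_i(k^s)\ge s\,\Sigma(t^1)\ge\tfrac12\Sigma(t^1)\,|k^s-k^0|^2.
$$

Hence the Hessian of $\sigma_i$ at $k^0$ is nonzero. $\square$

**Remark 5.3.** The hypotheses can be met at any strain $e_0\in\mathcal O\setminus\{0\}$. Suppose $0\in\Omega$. Since $\eta(e_0)\ne0$, there is a homogeneous cubic field $P$ with $\eta(e_0):e(P)=|x|^2$. Take $u\in C_c^\infty(\Omega)^d$ equal to $e_0x+P(x)$ near $0$, and set $f=-\operatorname{div}\mathbb Ae(u)$ and $u_N=0$. Since $\nabla\mathcal G=2\eta$, we have $g=g(0)+2|x|^2+O(|x|^4)$. It suffices to let $K$ be a small closed ball about $0$.

## Conclusion

We determined the second term of the best topological perturbation of small volume at nondegenerate interior minima of the shape-optimised derivative. For conductivity with nonzero state and adjoint gradients, this term has the order $v^{(d+4)/(d+2)}$. The same holds for the compliance under the hypotheses of Theorem 5.1(b). In these cases the optimal value has no second order Taylor expansion in the volume, even in the plane, and no fixed number of convex holes reaches it.

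The results do not cover minima on the interface or on the boundary of the admissible region, or true voids. In elasticity they do not cover stiffer inclusions or other cost functionals. When a symbol vanishes identically, we show only that the coefficient of $v^{(d+4)/(d+2)}$ is zero. We do not claim that the bound $cn^{-2}$ is sharp, and we do not decide whether the infimum (1.2) is attained for fixed $v$.
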